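# A Matroid Dichotomy for Incremental Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an incremental network design problem, one link is built per period and the optimal values of an underlying problem are summed over the periods. We classify these problems when the underlying problem is to choose a shortest set from a family, lengths are nonnegative, and any element may receive a shorter parallel copy. On disjoint copies of a fixed family, a known greedy algorithm is optimal if the minimal sets are the bases of a matroid. We prove that the problem is strongly NP-hard for every other family. In particular, the shortest path version is strongly NP-hard on series-parallel networks. We also prove NP-hardness for unweighted bipartite matchings and unit-capacity flows. Finally, we give an $e$-approximation algorithm whenever shortest sets can be found in polynomial time, and show that no smaller constant holds for this whole class unless P = NP.

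## 1 Introduction

Suppose that a network is improved by one link per period, and that in every period we pay for a cheapest path, tree, or assignment in it. The order of construction then determines the total cost. Baxter et al. [3] proposed this class of problems. They showed that its shortest path member is NP-hard and has a 4-approximation algorithm. Engel et al. [7] found that for spanning trees, and more generally for matroids, a greedy order is optimal.

One may hope that other well-behaved problems are tractable too, at least on simple networks. Take a network made of many independent parts of constant size, which share nothing but the construction crew. Each part can be optimized by enumeration. However, whether a temporary link is worth building in one part depends on how much work it delays in the others.

We show that this coupling alone makes every non-matroid problem hard. Fix any family of feasible sets whose minimal members are not the bases of a matroid, and allow nonnegative lengths and parallel links. Then the incremental problem on disjoint copies of that one family is strongly NP-hard. This covers shortest paths on series-parallel networks, arborescences, and assignments. An analogous statement for maximization covers weighted matchings.

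Two shorter arguments complement the classification. The first shows that the incremental maximum flow problem is NP-hard with unit capacities, a case left open by Kalinowski et al. [14]. The second shows that, unless P = NP, $e\approx 2.718$ is the best approximation factor valid for all polynomially solvable minimization problems in our class.

Section 2 defines the class, and Section 3 reviews earlier work. Section 4 expresses the cost of a very simple network as a quadratic function. Section 5 proves the dichotomy. Sections 6 and 7 treat unit capacities and approximation, and Section 8 lists some remaining questions.

## 2 A Class of Incremental Design Problems

Let $\mathcal F$ be a nonempty family of subsets of a finite set $E$, for example the $s$–$t$ paths of a network. Each element $f\in E$ has a length $L_f\ge0$. Each element of a given subset $E_p$ can be *upgraded*, which lowers its length to a given $l_f\in[0,L_f]$. Let $c(U)$ be the length of a shortest member of $\mathcal F$ when the elements of $U$ have been upgraded. With $T=|E_p|+1$, we seek an ordering $f_1,\dots,f_{T-1}$ of $E_p$ that minimizes
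$$\sum_{t=0}^{T-1}c(\{f_1,\dots,f_t\}).$$

In the terminology of [3], an upgrade is a potential arc parallel to an existing arc. A potential arc with no existing counterpart corresponds to a prohibitively large $L_f$. In the *maximization version*, elements have nonnegative weights, upgrades raise them, and we maximize the sum over the periods of the weight of a heaviest member.

The *direct sum* of families on disjoint ground sets consists of all unions of one member from each. Series composition produces direct sums for paths, and disjoint union does so for matchings. For a fixed family $\mathcal F$, we write INDP($\mathcal F$) for the incremental problem on direct sums of copies of $\mathcal F$. The input lists the lengths and upgrades in each copy.

## 3 Literature review

The closest earlier results are the NP-hardness of the shortest path version on general networks [3] and the greedy algorithm for matroids [7]. The latter is the positive half of our dichotomy, and our contribution is its converse. Nurre and Sharkey [16] prove hardness for several related design and scheduling problems, including maximum flows with general capacities. Kalinowski et al. [14] and Goemans and Unda [12] give approximation algorithms for unit-capacity flows and matchings.

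Our reduction passes through single-machine scheduling. It uses Smith's rule [19] and the expression of its value through an inner product, as in Cole et al. [5]. Choosing among processing modes is known to be NP-hard when the processing times and mode costs are part of the input [13]. Here, every processing time is 1 or 2, and there are no mode costs.

The algorithm in Section 7 combines randomized geometric scaling [11, 15] with an idea of Archer et al. [1] for the minimum latency problem, namely that Lagrangian solutions suffice. The matching lower bound combines the bound $e$ for online bidding [4] with Feige's proof system [8]. Feige et al. [9] proved a threshold of a similar kind for min-sum set cover.

## 4 The Incremental Network Design Problem on Chains

A *triangle of size $a$* consists of two nodes joined in three ways:

- by an existing arc of length $6a$;
- by a potential arc of length $2a$, the *shortcut*;
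- by a path of two potential arcs of length 0, the *bypass*.

A *link of size $z$* is an existing arc of length $z$ with a parallel potential arc of length 0. A *chain* is a series composition of triangles and links. In each period we pay the distance between its ends. It does not matter whether the arcs are directed.

**An example.** For a single triangle of size 1, building the shortcut first costs $6+2+2=10$, and building the bypass first costs $6+6=12$. Now append three links of size 1. The best order that uses the shortcut costs $10+4+5+6=25$. Skipping the shortcut costs $12+3+4+5=24$.

Let $\chi_z$ be the indicator function of $[0,z)$. Inner products and norms are those of $L^2(0,\infty)$, so $\langle\chi_y,\chi_z\rangle=\min\{y,z\}$. Put
$$h_a=2\chi_a-2\chi_{3a}+\chi_{4a}.$$

**Lemma 1.** *Consider a chain with triangles of sizes $a_1,\dots,a_N$ and links of sizes $z_1,z_2,\dots$, and put $H_i(z)=\langle\chi_z,h_{a_i}\rangle$. For a constant $C$ computable in polynomial time, its optimal cost satisfies*
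$$2\,\mathrm{OPT}=C+\min_{x\in\{0,1\}^N}\Big\{\Big\|\sum_i x_ih_{a_i}\Big\|^2+\sum_i x_i\Big(2\sum_kH_i(z_k)+4\sum_jH_i(3a_j)-4a_i\Big)\Big\}.$$

*Proof.* We associate with $x$ a set of jobs $(p,w)$, where $p$ is a processing time and $w$ is a weight. A link of size $z$ gives the job $(1,z)$. Triangle $i$ gives the job $(2,6a_i)$ if $x_i=0$, and the jobs $(1,4a_i)$ and $(2,2a_i)$ if $x_i=1$. Let $V(x)$ be the minimum total weighted completion time of these jobs on one machine.

Given a construction order, put $x_i=1$ exactly when shortcut $i$ is built before bypass $i$ is complete. The cost of the order is $\sum w_jC_j$, where $C_j$ is the period in which the last arc of job $j$ is built. Running the jobs without interruption in order of $C_j$ delays none of them, so this cost is at least $V(x)$.

Conversely, by Smith's rule, $V(x)$ is attained by sorting the jobs by nonincreasing $w/p$. This puts each selected shortcut before its bypass. Building the other shortcuts last gives an order of cost $V(x)$. Hence $\mathrm{OPT}=\min_xV(x)$.

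With $\Pi_x=\sum_jp_j\chi_{w_j/p_j}$, Smith's rule gives
$$2V(x)=2\sum_jp_jw_j+2\sum_{j<k}p_jp_k\min\Big\{\frac{w_j}{p_j},\frac{w_k}{p_k}\Big\}=\|\Pi_x\|^2+\sum_jp_jw_j .$$
Here $\Pi_x=\sum_k\chi_{z_k}+2\sum_j\chi_{3a_j}+\sum_ix_ih_{a_i}$, and triangle $i$ contributes $12a_i-4a_ix_i$ to the last sum. Expanding the square gives the formula. ∎

The links affect only the linear terms, and we can use them to prescribe these terms. The proportions of the triangle were chosen so that one link of every size has no net effect. A large uniform supply of links therefore lets us remove links as well as add them.

**Lemma 2.** *Let $a_1,\dots,a_N\in[1,8]$, $\lambda_1,\dots,\lambda_N$ and $\omega\in(0,1]$ be rational, and let*
$$Q(x)=\Big\|\sum_ix_ih_{a_i}\Big\|^2+\sum_i\lambda_ix_i .\tag{1}$$
*One can construct a chain with integer sizes, and numbers $S>0$ and $C$, such that*
$$\Big|\frac{2\,\mathrm{OPT}-C}{S}-\min_{x\in\{0,1\}^N}Q(x)\Big|<\frac\omega2 .$$
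*The number of arcs and their lengths are polynomially bounded in $N$, $\max_i|\lambda_i|$ and $1/\omega$. The construction takes time polynomial in these quantities and the input length.*

*Proof.* Let $S=\lceil1205N^3/\omega\rceil$. As triangle sizes, choose distinct integers $A_i\equiv1\pmod 6$ with $Sa_i\le A_i\le Sa_i+6N$. The inner product $\langle h_{A_i},h_{A_j}\rangle$ is a combination of nine minima, with coefficients of total absolute value 25. Each minimum is changed by at most $24N$ by the rounding. So this inner product differs from $S\langle h_{a_i},h_{a_j}\rangle$ by at most $600N$.

We have
$$H_i(z)=2\min\{z,A_i\}-2\min\{z,3A_i\}+\min\{z,4A_i\}.$$
This function vanishes at 0 and for $z\ge4A_i$, and it satisfies $H_i(4A_i-z)=-H_i(z)$ in between. Moreover, no $A_j$ equals $3A_i$ or $4A_i$. With $Z=4\max_jA_j$, it follows that
$$\sum_{z=1}^{Z}H_i(z)=0,\qquad 2H_i(A_j)-H_i(A_j-1)-H_i(A_j+1)=\begin{cases}2&i=j,\\0&i\ne j.\end{cases}\tag{2}$$

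Choose integers $b_i$ with $|4b_i+4\sum_jH_i(3A_j)-4A_i-S\lambda_i|\le2$. Start with $2\max_i|b_i|$ links of each size $1,\dots,Z$. For each $i$, change the number of links of size $A_i$ by $2b_i$, and the numbers of sizes $A_i-1$ and $A_i+1$ by $-b_i$ each. All numbers remain nonnegative, and (2) gives $\sum_kH_i(z_k)=2b_i$.

The expression minimized in Lemma 1 now differs from $S\,Q(x)$ by at most $600N^3+2N<S\omega/2$. ∎

## 5 Complexity

It remains to encode a hard problem in (1). We have no direct control over the quadratic terms, since we can choose only the sizes. We will arrange the sizes in narrow rows. A row near $\rho$ interacts with a row near $4\rho/3$ or $\rho/3$. By mixing these two steps, we can fit arbitrarily many rows into a bounded range.

**Theorem 1.** *The incremental network design problem with shortest paths is strongly NP-hard on chains.*

*Proof.* We reduce from computing the independence number $\alpha(G)$ of a planar graph $G$, which is NP-hard [10]. Let $G$ have $n$ vertices, none of them isolated, and $m$ edges.

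**Layout.** A planar graph has a visibility representation, computable in polynomial time [17, 20]. Its vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its ends and meets no other vertex segment. Number the vertices $1,\dots,n$ by height and the edges $0,\dots,m-1$ from left to right, breaking ties arbitrarily. Let $\operatorname{span}(w)$ be the smallest interval containing the numbers of the edges at $w$. Then
$$\text{if edge }k\text{ joins }u\text{ and }v\text{, and }u<w<v,\text{ then }k\notin\operatorname{span}(w).\tag{3}$$

**Scales.** Put $\rho_0=1$ and
$$(\rho_{j+1},\beta_j)=\begin{cases}(4\rho_j/3,\;2)&\text{if }\rho_j<3,\\(\rho_j/3,\;1)&\text{if }\rho_j\ge3.\end{cases}$$
Then $1\le\rho_j<4$, and $3^j\rho_j$ is a power of 4. Let $j_1<\dots<j_n$ be the first $n$ indices with $4/3\le\rho_j<16/9$. Consecutive ones differ by 4 or 5, and $\beta_{j_v-1}=\beta_{j_v}=2$. Put $R=j_n\le5n$ and $\sigma_v=4\rho_{j_v}$.

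The *scales* are the distinct numbers $\rho_0,\dots,\rho_R,\sigma_1,\dots,\sigma_n$. The *sites* are the numbers $\sigma$, $3\sigma$ and $4\sigma$, where $\sigma$ is a scale. We have $3\sigma_v=16\rho_{j_v-1}$ and $4\sigma_v=16\rho_{j_v}$. Comparing exponents of 3 therefore shows that the only coincidences among sites are
$$3\rho_{j+1}=4\rho_j\ \ (\beta_j=2),\qquad 3\rho_{j+1}=\rho_j\ \ (\beta_j=1),\qquad \sigma_v=4\rho_{j_v}.\tag{4}$$

Let $\eta\le1/3$ be the largest reciprocal of an integer such that distinct sites differ by a factor of at least $(1+\eta)^2$. By Baker's theorem [2, Theorem 3.1], there is an absolute constant $\kappa$ such that
$$|p\ln2+q\ln3|\ge\max\{2,|p|,|q|\}^{-\kappa}$$
for all integers $(p,q)\ne(0,0)$. Every site has the form $2^p3^q$ with $|p|,|q|=O(n)$. Hence $1/\eta$ is polynomially bounded in $n$. Put
$$\Gamma=224(R+1),\qquad\theta=\frac1{m\Gamma},\qquad\varepsilon=\eta\theta,\qquad\omega=\varepsilon\theta .$$

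For a site $r$, write $r[y]=r(1+\varepsilon y)$, and call $\big[r[0],r[m]\big)$ its *window*. Since $\varepsilon m\le\eta$, the windows are disjoint, and
$$\text{for every site }r,\text{ the interval }[r/(1+\eta),\,r)\text{ meets no window.}\tag{5}$$

**Variables.** We place two kinds of intervals in the windows of the scales.

- A vertex $v$ with span $[k',k'']$ has a *bar* $\big[\sigma_v[k'],\sigma_v[k''+1]\big)$.
- An edge $k$ with ends $u<v$ has a *cell* $\big[\rho_j[k],\rho_j[k+\theta]\big)$ for every $j$ with $j_u<j\le j_v$.

Let $a_1,\dots,a_N$ be the endpoints of these intervals. They lie in $[1,8]$, and $N=O(nm)$. Put $x_i^0=1$ for left endpoints and $x_i^0=0$ for right endpoints. For $x\in\{0,1\}^N$, define the integer-valued function
$$X=\sum_i(x_i-x_i^0)\chi_{a_i}.$$

For an interval $I=[p,q)$, write $x_p$ and $x_q$ for the variables of its endpoints, and put $\xi_I=x_q$. The contribution of $I$ to $X$ is
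$$\xi_I\mathbf 1_I+(x_p+x_q-1)\chi_p .$$
Call $I$ *consistent* if $x_p+x_q=1$. Equivalently, $X$ has the same value immediately to the left and to the right of $I$. Call $x$ consistent if all intervals are, in which case $X=\sum_I\xi_I\mathbf 1_I$.

**The quadratic function.** Let $B$ be the indicator function of the union of the bars. Define
$$(DX)(z)=2X(z)-2X(z/3)+X(z/4),\qquad W(x)=\|D(X-B/2)\|^2 .$$
Since $D\chi_a=h_a$, the function $W$ has the form (1), up to an additive constant.

Call $x$ *confined* if $X$ vanishes outside the windows of the scales. Consistent vectors are confined. For a confined $x$, all bars are consistent, because each bar is alone in its window.

For confined $x$ and $y\in[0,m)$, put $X_j(y)=X(\rho_j[y])$ for $0\le j\le R$, and $X_{R+1}=0$. Note that $X_0=0$, since the window of $\rho_0$ contains no cell. Put $Z_j(y)=(2X-B)(\sigma_v[y])$ if $j=j_v$, and $Z_j=0$ for all other $j$. Thus $Z_{j_v}$ equals $2\xi_I-1$ on the bar $I$ of $v$ and vanishes elsewhere. In particular, $Z_j^2$ does not depend on $x$.

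The function $D(X-B/2)$ then vanishes outside the windows of the sites. By (4), its values at $r[y]$ are as follows.

| Site $r$ | Value if $\beta_j=2$ | Value if $\beta_j=1$ |
|---|---|---|
| $\rho_j$ | $2X_j$ | $2X_j-2X_{j+1}$ |
| $4\rho_j$ | $X_j-2X_{j+1}+Z_j$ | $X_j$ |

At the remaining sites $3\sigma_v$, $4\sigma_v$ and $3\rho_0$, the values are $-Z_{j_v}$, $Z_{j_v}/2$ and 0. The substitution $z=r[y]$ has $dz=\varepsilon r\,dy$, so
$$W(x)=\varepsilon\int_0^m g(y)\,dy,\qquad g=\sum_{j=0}^R4\rho_j\Big[X_j^2+(X_j-\beta_jX_{j+1}+Z_j)^2+4Z_j^2\Big].\tag{6}$$
Let $g_0=\sum_j20\rho_jZ_j^2$ and $W_0=\varepsilon\int_0^mg_0(y)\,dy$. Neither depends on $x$.

**Consistency.** We claim that $W$ is larger at every inconsistent vector than at every consistent one.

First let $x$ be consistent. Each bracket in (6) is at most 14, so $g\le\Gamma$. On the intervals $[k+\theta,k+1)$, all $X_j$ vanish and $g=g_0$. Hence
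$$W(x)\le W_0+\varepsilon m\theta\Gamma=W_0+\varepsilon\qquad\text{and}\qquad W(x)\le\varepsilon m\Gamma=\eta.\tag{7}$$

Next let $x$ be confined but inconsistent. Bracket $j$ in (6) is always at least $5Z_j^2$. This is clear if $Z_j=0$. If $Z_j=\pm1$, then $\beta_j=2$, and the first two squares have an odd sum. Thus $g\ge g_0$.

Suppose that some $X_j(y)$ is nonzero, and take the least such $j$. If $Z_j(y)=0$, bracket $j$ exceeds its lower bound by at least 1. Otherwise $Z_{j-1}=0$, and bracket $j-1$ exceeds its lower bound by at least 1. In both cases $g(y)\ge g_0(y)+4$.

Some cell is inconsistent, so $X$ is nonzero on one side of it. Therefore some $X_j$ is nonzero throughout an interval $[k+\theta,k+1)$. This gives
$$W(x)\ge W_0+4\varepsilon(1-\theta)>W_0+\varepsilon .$$

Finally, suppose that $x$ is not confined. The windows of the scales divide the rest of the half-line into gaps. The function $X$ is constant on each gap and zero on the last. Take the rightmost gap on which $X\neq0$, and let $\sigma$ be the scale at its right end. Consider $z\in[4\sigma/(1+\eta),4\sigma)$.

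By (5), $z/4$ lies in this gap. Also by (5), $z$ lies in no window of a site, so none of $z$, $z/3$, $z/4$ lies in the window of a scale. Since $\eta\le1/3$, we have $z/3\ge\sigma$, and hence $X(z)=X(z/3)=0$. Thus $D(X-B/2)(z)=X(z/4)$ is a nonzero integer, and
$$W(x)\ge\frac{4\sigma\eta}{1+\eta}\ge3\eta .$$
Comparison with (7) proves the claim.

**Independent sets.** For consistent $x$, expand (6) in the variables $\xi_I$, using $\xi_I^2=\xi_I$. Products of distinct variables arise only from the middle square, and only for $y$ in an interval $[k,k+\theta)$.

Let edge $k$ have ends $u<v$. Let $\xi_0$ be the variable of the bar of $u$, let $\xi_1,\dots,\xi_d$ be those of the cells of the edge in order of $j$, and let $\xi_{d+1}$ be that of the bar of $v$. By (3), the middle squares for $j=j_u,\dots,j_v$ on $[k,k+\theta)$ are
$$(2\xi_0-1-2\xi_1)^2,\qquad(\xi_i-\beta_{j_u+i}\,\xi_{i+1})^2\ \ (1\le i<d),\qquad(\xi_d+2\xi_{d+1}-1)^2 .$$
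The other middle squares contain at most one variable each. So the products contributed by this edge are $-J_i\xi_i\xi_{i+1}$ for $0\le i<d$ and $+J_d\xi_d\xi_{d+1}$, with all $J_i\ge\omega$.

We can therefore compute an affine function $\Lambda$ of the $\xi_I$ such that, for consistent $x$,
$$W+\Lambda=\sum_{\text{edges}}\Big(\sum_{i=0}^{d-1}J_i\,\xi_i(1-\xi_{i+1})+J_d\,\xi_d\xi_{d+1}\Big)-\omega\sum_{\text{bars }I}\xi_I .\tag{8}$$
Any $x$ can be made consistent by changing only variables of left endpoints, which leaves $\Lambda$ unchanged. By the claim, $W+\Lambda$ attains its minimum at a consistent vector.

Let $Y$ be the set of vertices whose bars have $\xi_I=1$. An edge with both ends in $Y$ contributes at least $\omega$ to (8). Removing one end of each such edge from $Y$ leaves an independent set, so (8) is at least $-\omega\alpha(G)$. Equality holds if $Y$ is a maximum independent set and $\xi_1=\dots=\xi_d=\xi_0$ on every edge.

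Thus $\min(W+\Lambda)=-\omega\alpha(G)$. Up to a known constant, $W+\Lambda$ has the form (1). Its data are computable in polynomial time, and its coefficients and $1/\omega$ are polynomially bounded. Lemma 2 gives a chain with polynomially bounded integer lengths from whose optimal cost $\alpha(G)$ is obtained by rounding. ∎

We now show that every non-matroid contains a triangle.

**Theorem 2.** *Let $\mathcal F$ be a fixed nonempty family of subsets of a finite set. If the minimal members of $\mathcal F$ are the bases of a matroid, then INDP($\mathcal F$) is solvable in polynomial time. Otherwise, it is strongly NP-hard. The same holds for the maximization version, with maximal members in place of minimal ones.*

*Proof.* Engel et al. [7, Theorem 1 and Lemma 3] prove that, for minimum-weight bases of a matroid with real weights, it is optimal always to build an element that improves the current value most. Direct sums and parallel copies preserve matroids. This gives both positive statements, after negating the weights for maximization.

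For hardness we use a standard fact [18, Theorem 39.1]. If a nonempty downward-closed family of independent sets is not a matroid, then there are a set $I$ and distinct $f_1,f_2,f_3\notin I$ such that
$$I+f_1,\ \ I+f_2+f_3\ \text{ are independent},\qquad I+f_1+f_2,\ \ I+f_1+f_3\ \text{ are dependent}.\tag{9}$$
To see this, take independent sets $K,K'$ with $|K|<|K'|$ such that $K$ cannot be augmented from $K'$, and with $|K\setminus K'|$ minimum. Choose $f_1\in K\setminus K'$. By minimality, $I=K-f_1$ can be augmented twice from $K'$, which gives $f_2$ and $f_3$.

For minimization, call a set independent if it is disjoint from some member of $\mathcal F$. By matroid duality, these sets do not form a matroid, so (9) applies. Give length 0 to all elements outside $I+f_1+f_2+f_3$. By (9), each member that avoids $I$ contains $f_1$ or contains both $f_2$ and $f_3$. Moreover, some member avoids $I+f_2+f_3$, and some member avoids $I+f_1$. If every element of $I$ is at least as long as $f_1$, the shortest member therefore has length
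$$\min\{\ell(f_1),\ \ell(f_2)+\ell(f_3)\},$$
where $\ell$ denotes the current lengths.

To simulate a triangle of size $a$, give length $6a$ to all elements of $I+f_1+f_2+f_3$. Allow $f_1$ to be upgraded to $2a$, and $f_2,f_3$ to 0. To simulate a link of size $z$, give these elements length $z$, and allow only $f_1$ to be upgraded, to 0. Theorem 1 now applies.

For maximization, call a set independent if it is contained in a member of $\mathcal F$, and apply (9). For a triangle, give weight $22a$ to the elements of $I$. Let the weight of $f_1$ rise from $6a$ to $10a$, and those of $f_2,f_3$ from 0 to $6a$. All other weights are 0. With current weights $w$, the heaviest member has weight
$$22a|I|+\max\{w(f_1),\,w(f_2)+w(f_3)\}.$$
Its shortfall from the final value is exactly the distance across the triangle. For a link, let $f_1$ rise from 0 to $z$, and give everything else weight 0. Maximizing the total weight amounts to minimizing the total shortfall. ∎

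**Corollary 1.** *The incremental problem is strongly NP-hard for minimum-cost perfect matchings on disjoint 4-cycles, for minimum-cost arborescences on three-node digraphs glued at their root, and for maximum-weight matchings on disjoint paths with three edges.*

*Proof.* These are direct sums, and in each case the basis exchange axiom fails. For arborescences, use root $r$ and arcs $ru,rv,uv,vu$. ∎

## 6 Unit Capacities

Theorem 2 relies on the choice of lengths. For unweighted problems, a similar quadratic argument works with construction times instead.

**Theorem 3.** *Ordering the potential edges to maximize the sum, over all periods, of the size of a maximum matching is NP-hard. This holds even if the existing and potential edges together form disjoint paths and even cycles. Consequently, the incremental maximum flow problem with unit capacities is NP-hard.*

*Proof.* A *long edge of duration $p$* is a path with $2p-1$ edges that are alternately potential and existing, starting with a potential edge. Consider a graph made of long edges. The existing edges match all interior nodes, so in every period some maximum matching covers these nodes. On each long edge, such a matching uses either all existing edges or all potential edges. Up to a constant, the matching number is therefore that of the graph of completed long edges. The objective is equivalent to minimizing the sum of the periods in which this number increases.

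We reduce from Exact Cover by 3-Sets, with $3q$ elements and $m$ triples. Put $n=3q+3m$. Create *low* positions $1,\dots,n$, one for each element and three consecutive ones for each triple. Create *high* positions $n+1,\dots,2n$, namely $3q$ spare ones and three consecutive ones for each triple. The *options* are:

- for each triple, its three low and three high positions;
- for each triple and $i\in\{1,2,3\}$, its $i$th high position and the position of its $i$th element;
- each pair consisting of a low position of a triple and a spare position.

In a partition of the positions into options, each triple uses either its first option or all three of its element options. So a partition yields an exact cover. Conversely, an exact cover leaves $3q$ low positions, which can be paired with the spare ones to give a partition.

Let $K$ be the number of options, and put
$$\nu_k=4K(2n+1-k),\qquad S=(2\nu_1+1)^2,\qquad \ell_k=\Big\lceil\frac S{2\nu_k+1}\Big\rceil,\qquad r_k=\ell_k(2\nu_k+1)-S .$$
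Then $0\le r_k<\ell_k$. Identify position $k$ with $[z_{k-1},z_k)$, where $z_0=\sum_k\ell_k$ and $z_k=z_{k-1}+\ell_k$. An option then consists of a low interval $[a,b)$ and a high interval $[b',a')$. Represent it by a 4-cycle of long edges whose opposite pairs have durations $\{a,a'\}$ and $\{b,b'\}$.

Each cycle yields two increments. If its first completed edge belongs to its first completed opposite pair, they require two jobs with the durations of that pair. Otherwise, they require work of at least $a$ and further work of at least $2z_0\ge a'$. As in Lemma 1, the problem is thus to choose one pair per cycle and minimize the total completion time. Say that an option is *selected* if $\{a,a'\}$ is chosen.

Let $\Pi(z)$ count the jobs longer than $z$. Scheduling the shortest job first has total completion time $\frac12\int(\Pi^2+\Pi)$. Add isolated long edges with durations among $z_1,\dots,z_{2n}$ so that, when nothing is selected, $\Pi=\nu_k+1$ on each low position $k$ and $\Pi=\nu_k-1$ on each high position $k$. This is possible because each required drop of $\Pi$ is at least $2K$, the total number of jobs from cycles.

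Selecting an option lowers $\Pi$ by 1 on its low positions and raises it by 1 on equally many high positions. Let $\Delta_k=\Pi-\nu_k$ on position $k$. Then $\sum_k\Delta_k=0$, and twice the total completion time is a known constant plus
$$\sum_k\ell_k\big(\Delta_k^2+(2\nu_k+1)\Delta_k\big)=\sum_k(\ell_k\Delta_k^2+r_k\Delta_k).$$
This is nonnegative. It is zero exactly when all $\Delta_k$ vanish, that is, when the selected options form a partition. All durations and multiplicities are polynomially bounded, so the reduction is polynomial. The statement on flows follows from the usual flow formulation of bipartite matching. ∎

## 7 Approximation Algorithm

We return to the minimization problem of Section 2, without the restriction to direct sums. Assume that a shortest member of $\mathcal F$ can be found in polynomial time for all nonnegative lengths.

Let $d_k=\min\{c(U):|U|\le k\}$, and let $K$ be the least $k$ at which $d_k$ is minimum. Let $\varphi$ be the lower convex envelope of the points $(k,d_k)$, $k\ge0$, and put $\psi=\varphi-d_K$. The *corners* are 0, $K$, and the breakpoints of $\varphi$.

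For $\lambda\ge0$, we can evaluate $\min_k(d_k+\lambda k)$ by finding a shortest member when each $f\in E_p$ has length $\min\{L_f,l_f+\lambda\}$. This function of $\lambda$ has at most $T$ linear pieces. The method of Eisner and Severance [6] finds them with $O(T)$ evaluations. For every corner $k$, we obtain a set $U_k$ with $|U_k|=k$ and $c(U_k)=d_k$.

**Algorithm 1.**

1. Compute the corners and the sets $U_k$.
2. Join corners $k<k'$ by an arc of weight $k'\psi(k)$, and find a shortest path $0=k_0,k_1,\dots,k_s=K$.
3. Upgrade $U_{k_1},\dots,U_{k_s}$ in this order, skipping repeated elements, and then upgrade the rest.

**Lower bound.** Since $\psi$ is nonincreasing, every order costs at least $\sum_{t<T}d_t\ge Td_K+\int_0^\infty\psi$.

**Upper bound.** The order returned costs at most $Td_K+\sum_jk_j\psi(k_{j-1})$.

**Proposition 1.** *If shortest members can be found in polynomial time, Algorithm 1 is a polynomial-time $e$-approximation algorithm.*

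*Proof.* We may assume $K>0$. It suffices to exhibit a random path of expected weight at most $e\int\psi$. Choose $u$ uniformly from $[0,1)$, and put $t_j=e^{j+u}$ for $j\in\mathbb Z$. Given $u$, round each $\min\{t_j,K\}$ independently to one of its two neighboring corners $K_j$, preserving its expectation. Then $\mathbb E[K_j\mid u]\le t_j$ and $\mathbb E[\psi(K_j)\mid u]=\psi(t_j)$.

Almost surely $K_j=0$ for all sufficiently negative $j$, because $\sum_{j<0}t_j<\infty$. The successive maxima of $(K_j)$ therefore form a path from 0 to $K$. Since $\psi$ is nonincreasing, its weight is at most $\sum_jK_{j+1}\psi(K_j)$. The expectation of this sum is at most
$$e\,\mathbb E\sum_jt_j\psi(t_j)=e\int_{-\infty}^{\infty}e^y\psi(e^y)\,dy=e\int_0^\infty\psi .\qquad∎$$

To see that the constant cannot be lowered for the whole class, consider *shortest paths with a choice of subnetwork*. The input includes several subnetworks, for example one per vehicle type, and an $s$–$t$ path is feasible if it lies within one of them. A shortest feasible path is easy to find.

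**Theorem 4.** *For every $\gamma<e$, the incremental problem for shortest paths with a choice of subnetwork is NP-hard to approximate within a factor $\gamma$.*

*Proof.* We use Feige's proof system [8, Section 2.3] in the following form. There is a finite set $\Omega$. Each of $r$ provers has a partition of $\Omega$ into *questions*, and each question has a nonempty list of *answers*. An answer assigns a label to every point of its question. For fixed $r\ge2$ and $\delta>0$, it is NP-hard to distinguish the following cases.

- (a) One answer per question can be chosen so that each point gets the same label from all provers.
- (b) For every choice, at least $(1-\delta)|\Omega|$ points get $r$ distinct labels.

For each point, and each $r$-tuple of answers to its $r$ questions that give it a common label, create a *track*. This is a directed path of $r$ potential arcs of length 0. Put $c_0=2$, $c_i=1/i$ for $0<i<r$, and $c_r=0$.

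Subnetwork 0 is an existing $s$–$t$ arc of length $c_0$. For $1\le i\le r$, subnetwork $i$ starts with an existing arc of length $c_i$ and then passes through the questions of prover $i$ in series. A question is a parallel composition of its answers. An answer is a series composition of the points of the question. At a point, the path chooses one of that point's tracks whose $i$th entry is the current answer, and traverses the first $i$ arcs of this track. All connections are existing arcs of length 0. Each track occurs once in subnetwork $i$, so a path determines a choice of answers for prover $i$.

One last subnetwork is a separate $s$–$t$ path of $r|\Omega|$ potential arcs of length 0. It ensures that the final distance is 0.

In case (a), take the track given by the chosen answers at each point. Build all their first arcs, then all their second arcs, and so on. The cost is at most $|\Omega|\sum_{i<r}c_i\le|\Omega|(3+\ln r)$.

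In case (b), take any order, and let $c_{i_0}>\dots>c_{i_s}$ be its successive distances, where $i_0=0$ and $i_s=r$. Choose a path realizing each distance when it first occurs. At $(1-\delta)|\Omega|$ points or more, no two of these paths share a track. Reaching distance $c_{i_j}$ therefore takes at least $(1-\delta)|\Omega|(i_1+\dots+i_j)$ periods. Summation by parts shows that the cost is at least $(1-\delta)|\Omega|$ times
$$\sum_{j=1}^s i_j\,c_{i_{j-1}}\ \ge\ i_1+\sum_{j=2}^s\frac{i_j}{i_{j-1}}\ \ge\ e\ln r,$$
where we used $y\ge e\ln y$. For large $r$ and small $\delta$, the ratio between the two cases exceeds $\gamma$. ∎

## 8 Conclusions and Extensions

For set families with nonnegative linear costs and parallel upgrades, we have determined when the incremental problem on direct sums is tractable. Unless P = NP, this happens exactly for matroids. For every other family, the hardness is strong, so it also excludes pseudo-polynomial algorithms and fully polynomial approximation schemes.

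Theorem 4 concerns the class as a whole, and individual problems in it may admit better factors. A classification by approximability would have to look beyond the three elements used in Theorem 2.

A second extension is to feasible vectors that are not 0–1, as arise with general capacities. There a single element can be used at several levels, and we do not know which condition should replace the matroid property.
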